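# Collaboration between Layers under Gradient Descent: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Min and Ruan (NeurIPS 2024) measure the alignment of two layers by their *co-correlation*. Their main theorem bounds its growth rate under gradient descent from below and concludes that it increases early in training. We show that the theorem is false as printed, and give a one-page proof of a corrected version that treats linear and nonlinear networks together. We add two hypotheses: the accumulated gradient does not vanish, and the activation is regular at the origin. Neither can be dropped. In particular, the bound fails for ReLU, and the co-correlation of a leaky ReLU network can decrease. The proof uses one orthogonal splitting of the Jacobian, and its only probabilistic step concerns the initialization.

## 1 Introduction

The sensitivity of a network to its input depends on the size of its layers and on how well they are aligned. Wang, Min and Ruan [1] isolate the second factor as the co-correlation $\varrho$ and study it for two-layer networks with small initial weights. Their main result is Theorem 5.5 of [1], whose linear version is Theorem 5.3. It asserts a lower bound on the logarithmic derivative of $\varrho$, and it asserts that this derivative is nonnegative during the first steps.

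Their proof, the only one we know, treats the two models separately. It expands the derivative over the training history and estimates the resulting sums with two concentration lemmas. We avoid this expansion by splitting the Jacobian along the output vector. The orthogonal part hardly moves, and its Gram matrix is nearly a multiple of the identity. The numerator and denominator of $\varrho^2$ therefore differ by nearly a constant, which determines the dynamics.

We do not prove the theorem under its literal hypotheses, because it is false under them. Our contributions are as follows.

1. We prove both assertions for the linear model, at every initialization scale allowed in [1], under a non-degeneracy condition that cannot be omitted. The error improves from $O(m^{-q})$ to $O(m^{-2q})$.
2. The same argument proves the published bound for activations whose derivative is nonzero and Hölder of order $\beta\ge 1/2$ at the origin. It proves the increase when $q<\beta/2$. Appendices A and B contain the whole proof.
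3. We give counterexamples for ReLU and leaky ReLU, and show that neither threshold in item 2 can be moved. We also give a replacement formula that holds for every activation allowed in [1].

## 2 Related Works

### 2.1 Implicit Bias of Gradient Descent

Ji and Telgarsky [2] prove that the layers of a deep linear network align, by comparing a conserved quantity with growing weights. We use the same principle with a different conserved quantity. Linearizing a smooth activation at small weights is a known device from the study of condensation [3, 4]. Ba et al. [5] show that the first gradient step is nearly of rank one, and Xu et al. [6] study low-rank dynamics for smooth activations. For ReLU, Min et al. [7] show that neurons separate according to the sign of their output weight. That effect drives our counterexamples.

### 2.2 Alignment and Adversarial Robustness

Dohmatob and Bietti [8] use Dirichlet energy to measure robustness. Lowell and Kastner [9] observe experimentally that a ratio similar to $\varrho^2$ grows during training. The closest work is [1], from which we take the model, the definitions, the claims and the starting identity (2). We use none of its lemmas.

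## 3 Preliminary

### 3.1 General Setting

The data are $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $1\le i\le n$. The network is $f(x)=a^T\sigma(Wx)$, where $a\in\{\pm m^{-1/2}\}^m$ is fixed and $W\in\mathbb R^{m\times d}$ has rows $w_r^T$. The linear model is the case $\sigma(z)=z$. Norms are Euclidean or operator norms.

At step $\tau$, let $u_i(\tau)=f(x_i)$ and $e_i(\tau)=y_i-\operatorname{sig}(u_i(\tau))\in[-1,1]$, where $\operatorname{sig}$ is the logistic function. Let $D_x(\tau)=\operatorname{diag}(\sigma'(w_r(\tau)^Tx))$. Gradient descent on the cross-entropy loss is

$$W(\tau+1)=W(\tau)+\eta G(\tau),\qquad G(\tau)=\frac1n\sum_i e_i(\tau)D_{x_i}(\tau)\,a\,x_i^T. \tag{1}$$

The error-weighted input and its running sum are

$$\tilde x(\tau)=\frac1n\sum_i e_i(\tau)x_i,\qquad s(t)=\sum_{\tau=0}^{t-1}\tilde x(\tau).$$

Asymptotic notation refers to $m\to\infty$ with all other parameters fixed, including the step $t\ge1$. "With high probability" means with probability tending to one.

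### 3.2 Dirichlet Energy and Co-Correlation

Let $J=D_x(t)W(t)$ be the Jacobian of the first layer at $x\sim P_x$. The squared Dirichlet energies of the network and of its first layer, and the co-correlation, are

$$A=\mathbb E_x\|J^Ta\|^2,\qquad B=\mathbb E_x\|J\|^2,\qquad \varrho=\sqrt{A/B}\le1 .$$

As in [1], a dot denotes the derivative in the direction $G(t)$ with $D_x$ held fixed. That is, it is $d/dh$ at $h=0$ along $J(h)=D_x(t)(W(t)+hG(t))$. When $A>0$ and $\dot B$ exists,

$$\dot\varrho=\eta\,C(t)\,\varrho,\qquad\text{where}\quad 2\eta\,C(t)=\frac{\dot A}{A}-\frac{\dot B}{B}. \tag{2}$$

### 3.3 The Published Claims

Let $v(\tau)$ be a dominant unit eigenvector of $W(\tau)W(\tau)^T$, signed so that $a^Tv(\tau)\ge0$. Let $\alpha_i(\tau,x)$ be the expectation of $\sigma'(w_r(\tau)^Tx)\,\sigma'(w_r(\tau)^Tx_i)$ over the initialization, and put $\tilde x_*(\tau)=\frac1n\sum_i\alpha_i(\tau,x)e_i(\tau)x_i$. Define

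$$R_{\rm lin}(t)=\frac{1-(a^Tv(t))^2}{\|W(t)\|^2}\sum_{\tau=1}^t\tilde x(\tau)^T\tilde x(t),$$

$$R(t)=\frac1B\sum_{\tau=1}^t\big(1-a^Tv(\tau)\,a^Tv(t)\big)\,\mathbb E_x\big[\tilde x_*(\tau)^T\tilde x_*(t)\big].$$

Under Assumptions 5.1, 5.2 and 5.4(a) below, [1] claims that the following hold with high probability.

**(I) The bound.** For the linear model, $C(t)\ge R_{\rm lin}(t)-O(m^{-q})$. For the multilayer perceptron (MLP), $C(t)\ge R(t)-O(m^{-q}+m^{-1/2})$.

**(II) The sign.** $C(t)\ge0$ during the initial steps, while the error-weighted inputs point in similar directions.

The updates are numbered $1,\dots,t$ in [1]. Replacing $\tilde x(\tau)$ and $\tilde x_*(\tau)$ in these two sums by their values at $\tau-1$ affects none of our results.

## 4 Measure Co-Correlation by the Gram Matrix

Put $P=I-aa^T$, $b=J^Ta$ and $N=PJ$. Then $J=ab^T+N$ and $a^TN=0$, so

$$J^TJ=bb^T+N^TN. \tag{3}$$

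If $N^TN$ were a constant multiple $\nu I$ of the identity, we would have $B=A+\nu$ exactly. The next lemma, proved in Appendix A, is the stable form of this observation.

**Lemma 4.1 (Gram Decomposition).** *Suppose that, uniformly in $x$, the quantities $\|b\|$, $1/\|b\|$ and $\|\dot b\|$ are $O(1)$, and*

$$N^TN=\nu I+K,\qquad \|K\|+\|\dot K\|\le\zeta=o(1),$$

*where $\nu\ge0$ depends on neither $x$ nor $h$. Then, for large $m$, $C(t)$ is defined and*

$$B=A+\nu+O(\zeta),\qquad \eta\,C(t)=\frac{\nu\dot A}{2AB}+O(\zeta).$$

## 5 On Dynamics of Co-Correlation

### 5.1 Dynamics for Linear Model

**Assumption 5.1.** The entries of $W(0)$ are $\mathcal N(0,m^{-1-2q})$ with $q>0$, the signs of the $a_r$ are uniform, and all of these are independent.

**Assumption 5.2.** Every $x_i$ has norm one, and $\|x\|\le1$ for $P_x$-almost every $x$.

These are the assumptions of [1], with the bound on inputs stated also for the distribution from which they are drawn. For a fixed $\gamma>0$, we use two conditions:

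$$\text{(C1)}\quad \|s(\tau)\|\ge\gamma\ \text{ for }1\le\tau\le t,\qquad\qquad \text{(C2)}\quad s(t)^T\tilde x(t)\ge\gamma .$$

Condition (C1) says that training has moved the weights. It is tacit in [1], where an error term is divided by $\|W(t)\|^2$ without changing its order. Condition (C2) makes the acute-angle hypothesis in (II) precise. Proposition 5.7 derives both from the data.

**Theorem 5.3 (Linear Model).** *Let $\sigma(z)=z$, and let Assumptions 5.1 and 5.2 hold. With high probability, (C1) implies*

$$R_{\rm lin}(t)=O(m^{-2q}),\qquad C(t)=m^{-2q}\left(\frac{s(t)^T\tilde x(t)}{\eta^4\|s(t)\|^4}+o(1)\right).$$

*Hence $|C(t)-R_{\rm lin}(t)|=O(m^{-2q})$, which gives (I). If (C2) also holds, then $C(t)>0$, which gives (II).*

The main term in (I) is thus smaller than the error that (I) allows. So (II) cannot be deduced from (I), and needs the sharper estimate above.

### 5.2 Dynamics for MLP Model

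**Assumption 5.4.** (a) The activation $\sigma$ is Lipschitz and $|\sigma'|\le M$, with a value of $\sigma'$ fixed at each kink.

(b) For some $\kappa\neq0$ and $\beta>0$, $\sigma'(z)=\kappa+O(|z|^\beta)$ near $z=0$.

Part (b) is our addition. It holds with $\beta=1$ for softplus, GELU and SiLU, with $\beta=2$ for tanh and the logistic function, and with every $\beta$ for the identity.

**Theorem 5.5 (MLP Model).** *Let Assumptions 5.1, 5.2 and 5.4 hold. With high probability, (C1) implies*

$$R(t)=O(m^{-2q}+m^{-\beta}), \tag{4}$$

$$C(t)=m^{-2q}\left(\frac{s(t)^T\tilde x(t)}{\eta^4\kappa^2\|s(t)\|^4}+o(1)\right)+O\big(m^{-q-\beta/2}+m^{-\beta}\big). \tag{5}$$

*Consequently:*

1. *If $\beta\ge1/2$, then $|C(t)-R(t)|=O(m^{-2q}+m^{-1/2})$, which gives (I) for every $q>0$.*
2. *If $q<\beta/2$ and (C2) holds, then $C(t)>0$, which gives (II).*

Appendix B proves Theorems 5.3 and 5.5 together.

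*Remark 5.6.* For $q<\beta/2$, the proof also gives

$$1-\varrho(t)^2=\frac{(1+o(1))\,m^{-2q}}{\eta^2\kappa^2\|s(t)\|^2}.$$

Condition (C2) implies $\|s(t+1)\|^2\ge\|s(t)\|^2+2\gamma$. Hence the actual iterates satisfy $\varrho(t+1)>\varrho(t)$, with no convention about derivatives.

The two remaining results, proved in Appendix C, are complements. The proofs of the theorems do not use them.

**Proposition 5.7 (The Conditions Hold).** *Let the assumptions of Theorem 5.5 hold, and suppose that $\mu=\frac1n\sum_i(y_i-\frac12)x_i\ne0$. For every $\delta>0$ there is $\gamma>0$ such that, for large $m$ and with probability at least $1-\delta$:*

- *(C1) holds if $\eta\kappa^2<8$;*
- *(C2) holds if $\eta\kappa^2t\le1$.*

*If $\sigma(0)=0$, one $\gamma$ serves for all $\delta$.*

Without Assumption 5.4(b), the expansion of [1] can be kept if one omits its averaging over neurons. For a unit vector $p\in\mathbb R^m$, put $\xi_p(\tau)=G(\tau)^TD_x(t)p$. Let $v_x$ be a measurable choice of dominant unit eigenvector of $JJ^T$.

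**Proposition 5.8 (Arbitrary Activations).** *Let Assumptions 5.1, 5.2 and 5.4(a) hold, with any $m,d,n,\eta$. With probability at least $1-e^{-m/2}$, at every step where $C(t)$ is defined,*

$$\left|C(t)-\sum_{\tau=0}^{t-1}\mathbb E_x\left[\frac{\xi_a(\tau)^T\xi_a(t)}{A}-\frac{\xi_{v_x}(\tau)^T\xi_{v_x}(t)}{B}\right]\right|\le\frac{4M^3m^{-q}}{\eta A}.$$

In the linear model, $\xi_p(\tau)=(a^Tp)\tilde x(\tau)$. Since $A\le B$, whenever $s(t)^T\tilde x(t)\ge0$ we obtain

$$C(t)\ge\frac{s(t)^T\tilde x(t)}{\|W(t)\|^2}\big(1-(a^Tv(t))^2\big)-\frac{4m^{-q}}{\eta\,\|W(t)^Ta\|^2}.$$

This is the linear bound (I) with an explicit error, valid at every width, dimension and step.

## 6 Counterexamples

**Theorem 6.1.** *Let $d=1$, let all inputs equal $1$, let $P_x$ be the point mass at $1$, and let $0<\eta\le1$. Use the initialization of Assumption 5.1. In (a)–(c), take $n=1$ and $y_1=1$. In each case there is a constant $c>0$ such that the conclusion holds with high probability.*

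*(a) If $\sigma(z)=\max(z,z/2)$ and $t\ge2$, then $C(t)\le-c$ and $R(t)\ge0$.*

*(b) If $\sigma(z)=\max(z,0)$, then $C(t)=o(1)$ and $R(t)\ge c$.*

*(c) If $\sigma(0)=0$, $\sigma'(z)=1+\operatorname{sgn}(z)\min(|z|^\beta,1)$ and $q>\beta/2$, then $C(1)\le-c\,m^{-\beta}$ and $R(1)\ge0$.*

*(d) If $\sigma(z)=z$, $n=2$ and $(y_1,y_2)=(0,1)$, then $C(t)\le-c$ and $R_{\rm lin}(t)\ge0$.*

*In (a)–(c), conditions (C1) and (C2) hold for some $\gamma>0$.*

The proof is in Appendix D.

Part (a) refutes both (I) and (II) under the hypotheses of [1], for every $q>0$. All its error-weighted inputs point in the same direction, and they are nearly constant when $\eta t$ is small. It uses only that the $v(\tau)$ are unit vectors and that $\alpha_1\ge0$, so it does not depend on how these objects are interpreted.

Part (b) refutes (I) for ReLU. Part (c) shows that (II) can fail whenever $q>\beta/2$. Taking $q\ge1/2$, it also shows that (I) can fail whenever $\beta<1/2$. Part (d) shows that (C1) cannot be omitted even in the linear model.

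One invalid step in [1] is its equations (125)–(127). They apply a concentration bound for fixed coefficients to the vector $v(t)$, which depends on the variables being averaged. They also give all trained neurons a common mean, although for fixed $a$ the law of a neuron depends on the sign of $a_r$.

## 7 Conclusion and Limitation

For regular activations and $q<\beta/2$, the two squared Dirichlet energies differ by nearly a constant. The co-correlation then rises as the accumulated gradient grows. At a kink, neurons with opposite output signs learn at different rates, and the co-correlation can fall.

**Limitation.** Theorems 5.3 and 5.5 fix the data and the number of steps as the width grows. They do not decide the sign at $q=\beta/2$. For activations with a kink or a vanishing derivative at the origin, our only positive result is Proposition 5.8, which does not determine a sign.

## A The Proof of Lemma 4.1

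We use two textbook facts about symmetric matrices [10]. Adding $K$ moves each ordered eigenvalue by at most $\|K\|$. A simple eigenvalue of a smooth family $S(h)$, with unit eigenvector $p$, has derivative $p^T\dot Sp$.

By (3), $\|J\|^2=\nu+\lambda$, where $\lambda$ is the largest eigenvalue of $bb^T+K$. We have $\lambda=\|b\|^2+O(\zeta)$. The other eigenvalues are $O(\zeta)$, so $\lambda$ is simple.

Its unit eigenvector satisfies $\lambda p=(b^Tp)b+Kp$, so the component of $p$ orthogonal to $b$ is $O(\zeta)$. Thus $pp^Tb=b+O(\zeta)$, and

$$\dot\lambda=2\dot b^Tpp^Tb+p^T\dot Kp=2\dot b^Tb+O(\zeta).$$

The difference quotients are bounded uniformly in $x$, so we may average over $x$. This gives $B=A+\nu+O(\zeta)$ and $\dot B=\dot A+O(\zeta)$. Substituting into (2) finishes the proof. ∎

## B The Proof of Theorems 5.3 and 5.5

Put $\epsilon=m^{-q}$, $\omega=m^{-\beta/2}$ and $W_0=W(0)$. For the linear model, take $\kappa=M=1$ and $\omega=0$.

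**Step 1: the initialization.** Direct computation gives

$$\mathbb E\|W_0^TW_0-\epsilon^2I\|_F^2=\frac{d(d+1)\epsilon^4}{m},\qquad \mathbb E\|W_0^Ta\|^2=\frac{d\epsilon^2}{m}.$$

Apply Markov's inequality to these, and the Gaussian tail bound to each of the $md$ entries of $W_0$. With high probability,

$$\|W_0^TW_0-\epsilon^2I\|\le\frac{\epsilon^2}{m^{1/4}},\qquad \|W_0^Ta\|\le\frac{\epsilon}{m^{1/4}},\qquad \max_r\|w_r(0)\|\le\frac{\epsilon\log m}{\sqrt m}. \tag{6}$$

In particular, $\|W_0\|=O(\epsilon)$ and $W_0^TPW_0=\epsilon^2I+o(\epsilon^2)$. The rest of the proof is deterministic given (6) and (C1). All estimates are uniform in $\|x\|\le1$ and $\tau\le t$.

**Step 2: the updates are nearly of rank one.** Each row of $G(\tau)$ has norm at most $M/\sqrt m$, so every $w_r(\tau)$ is $O(m^{-1/2})$. Assumption 5.4(b) gives $D_x(\tau)=\kappa I+O(\omega)$. By (1),

$$G(\tau)=\kappa\,a\,\tilde x(\tau)^T+O(\omega),\qquad W(\tau)=W_0+\eta\kappa\,a\,s(\tau)^T+O(\omega). \tag{7}$$

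**Step 3: the size of $R$.** By (7) and (C1), both $B$ and $\|W(\tau)\|$ are bounded away from zero for $1\le\tau\le t$. Also $PW(\tau)=O(\epsilon+\omega)$. Since $v(\tau)=W(\tau)p/\|W(\tau)\|$ for some unit vector $p$,

$$a^Tv(\tau)=\sqrt{1-\|Pv(\tau)\|^2}=1-O(\epsilon^2+\omega^2).$$

As $\|\tilde x\|\le1$ and $\|\tilde x_*\|\le M^2$, this proves (4) and the estimate for $R_{\rm lin}$.

**Step 4: the value of $C$.** Multiply (7) at step $t$ by $D_x(t)=\kappa I+O(\omega)$ and split along $a$:

$$b=\eta\kappa^2s(t)+o(1),\qquad \dot b=\kappa^2\tilde x(t)+o(1),\qquad N=\kappa PW_0+O(\omega),\qquad \dot N=O(\omega).$$

By Step 1, Lemma 4.1 applies with $\nu=\kappa^2\epsilon^2$ and $\zeta=o(\epsilon^2)+O(\epsilon\omega+\omega^2)$. Here $A$ and $B$ both equal $\eta^2\kappa^4\|s(t)\|^2+o(1)$, and $\dot A=2\eta\kappa^4s(t)^T\tilde x(t)+o(1)$. Substitution gives (5) and its linear case.

Finally, $C(t)$ and $R(t)$ are both $O(\epsilon^2+\omega^2)$, which gives the first consequence. If $\omega=o(\epsilon)$ and (C2) holds, the leading term of (5) is positive and dominates the error, which gives the second. ∎

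## C The Proofs of Propositions 5.7 and 5.8

**Proof of Proposition 5.7.** Work on the event (6), and note that (7) did not use (C1). Put $\bar\eta=\eta\kappa^2$, $\theta_\tau=\bar\eta\,s(\tau)$ and $c_0=\sigma(0)\sum_ra_r$. Since $\sigma(z)=\sigma(0)+\kappa z+O(|z|^{1+\beta})$, equation (7) gives

$$u_i(\tau)=c_0+\theta_\tau^Tx_i+o(1).$$

Let $\ell(\theta)$ be the cross-entropy loss with logits $c_0+\theta^Tx_i$. Then $\|\nabla\ell\|\le1$, $0\preceq\nabla^2\ell\preceq I/4$, and $\tilde x(\tau)=-\nabla\ell(\theta_\tau)+o(1)$. Taylor's theorem gives

$$\ell(\theta_{\tau+1})\le\ell(\theta_\tau)-\bar\eta(1-\bar\eta/8)\|\tilde x(\tau)\|^2+o(1).$$

For $\bar\eta<8$, sum these inequalities and use $\ell(0)-\ell(\theta_\tau)\le\|\theta_\tau\|$. This yields

$$\|s(\tau)\|\ge(1-\bar\eta/8)\|\tilde x(0)\|^2-o(1)\qquad(1\le\tau\le t).$$

Now let $\bar\eta t\le1$. Averaging the Hessian along a step gives $\tilde x(\tau+1)=(I-\bar\eta H_\tau)\tilde x(\tau)+o(1)$ with $0\preceq H_\tau\preceq I/4$. So $\|\tilde x(\tau)\|\le\|\tilde x(0)\|+o(1)$, and hence $\|\tilde x(\tau)-\tilde x(0)\|\le\frac14\|\tilde x(0)\|+o(1)$ for $\tau\le t$. Therefore

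$$s(t)^T\tilde x(t)\ge\tfrac7{16}\,t\,\|\tilde x(0)\|^2-o(1).$$

It remains to bound $\|\tilde x(0)\|$ from below. We have

$$\tilde x(0)=\mu-\big(\operatorname{sig}(c_0)-\tfrac12\big)\frac1n\sum_ix_i+o(1).$$

If $\sigma(0)=0$, this is $\mu+o(1)$. Otherwise $c_0$ converges in law to a nondegenerate Gaussian. The leading expression is continuous in $c_0$, and it vanishes for at most one value because $\mu\ne0$. Its norm therefore exceeds a positive constant with probability at least $1-\delta/2$ for large $m$. ∎

**Proof of Proposition 5.8.** Let $Z=\frac1n\sum_i\|W_0x_i\|^2$. Each $m\|W_0x_i\|^2/\epsilon^2$ has law $\chi^2_m$, so Jensen's inequality gives $\mathbb E\,e^{mZ/(4\epsilon^2)}\le2^{m/2}$. Hence $Z\le4\epsilon^2$ except with probability at most $2^{m/2}e^{-m}\le e^{-m/2}$.

We have $B(h)\ge\mathbb E_x\|J(h)^Tv_x\|^2$, with equality at $h=0$, so the two derivatives agree there. By (2),

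$$\eta\,C(t)=\frac{\mathbb E_x[a^TJ\dot J^Ta]}A-\frac{\mathbb E_x[v_x^TJ\dot J^Tv_x]}B .$$

For every unit vector $p$, equation (1) gives

$$p^TJ\dot J^Tp=\eta\sum_{\tau<t}\xi_p(\tau)^T\xi_p(t)+p^TD_x(t)W_0\,\xi_p(t).$$

Here $\xi_p(t)=\frac1n\sum_ic_ix_i$ with $|c_i|\le M^2$. The last term is therefore at most $M^3\sqrt Z\le2M^3\epsilon$ in absolute value. Take $p=a$ and $p=v_x$, and use $A\le B$. ∎

## D The Proof of Theorem 6.1

Work on the event (6). For (a)–(c), write $w_r=a_rz_r$, and let $e_\tau=\tilde x(\tau)\in(0,1)$ be the residual at step $\tau$. Then

$$z_r(\tau+1)=z_r(\tau)+\eta e_\tau\sigma'(w_r(\tau)),\qquad \max_r|z_r(0)|\le m^{-q}\log m .$$

The output satisfies $|u_1(\tau)|\le M\max_r|z_r(\tau)|\le\eta M^2\tau+o(1)$. So $e_0=\frac12+o(1)$ and each $e_\tau$ is bounded away from zero, which gives (C1) and (C2). Since $\sigma'\ge0$, every term of $R(t)$ is nonnegative.

Let $\langle\cdot\rangle$ denote the average over $r$. Put $D_r=\sigma'(w_r(t))$ and $Y_r=D_rz_r(t)$, so that $\dot Y_r=e_tD_r^2$. Then $A=\langle Y\rangle^2$ and $B=\langle Y^2\rangle$, and

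$$\eta\,C(t)=\frac{\langle\dot Y\rangle}{\langle Y\rangle}-\frac{\langle Y\dot Y\rangle}{\langle Y^2\rangle}. \tag{8}$$

With high probability, each of the four sign patterns of $(a_r,w_r(0))$ has frequency $\frac14+o(1)$.

**(a)** From step 1 on, every $z_r$ is positive. Hence the slope of neuron $r$ is $1$ if $a_r>0$ and $\frac12$ otherwise. Put $S=(e_1+\dots+e_{t-1})/e_0$. Then

$$Y_r=\eta e_0D_r\big(\sigma'(w_r(0))+SD_r\big)+o(1).$$

Up to $o(1)$, the four patterns give the following values.

| signs of $(a_r,w_r(0))$ | $(-,-)$ | $(-,+)$ | $(+,-)$ | $(+,+)$ |
|---|---|---|---|---|
| $4Y_r/(\eta e_0)$ | $1+S$ | $2+S$ | $2+4S$ | $4+4S$ |
| $4\dot Y_r/e_t$ | $1$ | $1$ | $4$ | $4$ |

By (8), the quantity $\eta^2e_0C(t)/e_t$ equals, up to $o(1)$,

$$\frac{10}{9+10S}-\frac{27+34S}{25+54S+34S^2}=\frac{7-36S}{(9+10S)(25+54S+34S^2)}.$$

For $t\ge2$, $S$ is bounded and $S\ge e_1/e_0\ge2\operatorname{sig}(-1)-o(1)>\frac12$. Thus $C(t)\le-c$.

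**(b)** Neurons with $w_r(0)<0$ never move. Those with $w_r(0)>0$ and $a_r<0$ switch off permanently after one step. On the remaining quarter, $Y_r=\eta s(t)+o(1)$ and $\dot Y_r=e_t$, and elsewhere both vanish. So (8) gives $C(t)=o(1)$.

For $\tau\ge1$, a fraction $\frac12+o(1)$ of the $z_r(\tau)$ are $o(1)$, while $\langle z(\tau)^2\rangle$ is bounded away from zero. By Cauchy–Schwarz,

$$(a^Tv(\tau))^2=\frac{\langle z(\tau)\rangle^2}{\langle z(\tau)^2\rangle}\le\frac12+o(1).$$

Also $\alpha_1(\tau,1)\to\frac14$ and $B=O(1)$. Hence $R(t)\ge c$.

**(c)** Put $\omega=m^{-\beta/2}$, $\bar z=\eta e_0$ and $k=\bar z^\beta\omega$. Since $q>\beta/2$, we have $z_r(0)=o(\omega)$ and $\sigma'(w_r(0))=1+o(\omega)$, uniformly in $r$. So $z_r(1)=\bar z+o(\omega)$. With $\pm$ denoting the sign of $a_r$,

$$Y_r=\bar z(1\pm k)+o(\omega),\qquad \dot Y_r=e_1(1\pm2k)+o(\omega).$$

Differentiate $\varrho^{-2}=1+\operatorname{Var}(Y)/\langle Y\rangle^2$, where the variance is over $r$:

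$$-\frac{\eta\,C(1)}{\varrho^2}=\frac{\operatorname{Cov}(Y,\dot Y)}{\langle Y\rangle^2}-\frac{\operatorname{Var}(Y)\langle\dot Y\rangle}{\langle Y\rangle^3}=\frac{2e_1k^2}{\bar z}-\frac{e_1k^2}{\bar z}+o(\omega^2).$$

Since $\varrho\to1$, this gives $C(1)\le-c\,m^{-\beta}$.

**(d)** Here $b=a^TW$ is a scalar, $\dot b=\tilde x=\frac12-\operatorname{sig}(b)$, and $b(\tau+1)=b(\tau)+\eta\tilde x(\tau)$. Almost surely $b(0)\ne0$. Since $\tilde x$ and $b$ have opposite signs and $|\tilde x|\le|b|/4$, the iterates $b(\tau)$ keep their sign and shrink. All the $\tilde x(\tau)$ therefore have the same sign, so $R_{\rm lin}(t)\ge0$.

We have $A=b^2$ and $B=b^2+\|PW_0\|^2$, and (6) gives $b\to0$ and $b^2=o(B)$. Hence

$$\eta\,C(t)=\frac{\dot b}{b}\Big(1-\frac{b^2}{B}\Big)=-\frac14+o(1).\qquad∎$$
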